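# ON THE TRANSVERSALITY CONDITION IN INFINITE HORIZON PROBLEMS WITH DEGENERATE NOISE

Claude

*Autonomous unpublished manuscript*

We consider the discounted control of the drift of a diffusion, with smooth bounded data and a compact control set. The noise may degenerate in any way, and no concavity is assumed. We show that the discount rate need only dominate the growth of perturbations along trajectories confined near an explicit set of critical states. Every optimal solution then satisfies the maximum principle in normal form. Its shadow price decays at least as fast as the discount factor, and Michel's identity for the Hamiltonian holds with one additional term. If shocks and Stratonovich drifts together move the state in all directions at a fixed level, these conclusions hold at every positive discount rate. An example shows that the threshold for the discount rate can be exact, and that Michel's controllability hypothesis is insufficient when imposed on the Itô drift.

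## 1. INTRODUCTION

HALKIN [15] SHOWED that the shadow price of an infinite horizon optimum need not tend to zero. Michel [19] found a condition which does survive in autonomous discounted problems: the Hamiltonian is proportional to the value of the remaining plan. He deduced that, for nonnegative payoffs, the price tends to zero if the available speeds contain a fixed neighborhood of the origin. This result applies to small discount rates, unlike those in which discounting has to dominate the growth of perturbations [4, 5].

Two things go wrong under uncertainty. Prices are random variables, so that normalized multipliers no longer lie in a compact set. Moreover, the Hamiltonian contains the covariance of the price with the state, so that a bound on the Hamiltonian does not bound the price. In the literature, the maximum principle of Bismut [8] has been carried to an infinite horizon as a sufficient condition, or with the behavior of the adjoint process assumed [14, 18]. Orrieri and Veverka [21] prove necessity when the discount rate exceeds a constant determined by the dynamics. A bound on the gradient of the value function would replace this restriction. Such bounds are classical for nondegenerate noise. For degenerate noise, the general bounds known to us require superlinear growth of the Hamiltonian or a quantitative inequality between the coefficients [2, 6, 17]. Bounded speeds give only linear growth.

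We prove the maximum principle, Michel's identity and the transversality condition under a single hypothesis (Section 2). The data are smooth and bounded, the control set is compact, and the control acts on the drift only. The hypothesis is that the discount rate exceed a growth rate measured only near *critical* states, and only in the directions which make them critical. Section 3 gives cases in which this growth rate is $-\infty$, so that every positive discount rate is covered. They include a stochastic form of Michel's corollary, and they yield Lipschitz value functions. Section 4 treats three models, and the Appendix contains the proofs.

Several devices are borrowed. The change of clock is Michel's. The displacement of the state at a cost comes from Clarke and Vinter [9]; Khlopin [16] studies the role of Lipschitz value functions in deterministic infinite horizon problems. Our main estimate averages along an optimal diffusion, as in the adjoint method of Evans [11]. Its successive steps are related to Norris's lemma [20], to the treatment of brackets by Baudoin and Garofalo [7], and to the mixed terms of Villani [22]. Arisawa and Lions [1] use nondegeneracy and controllability to obtain ergodicity.

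## 2. NECESSARY CONDITIONS FOR OPTIMALITY UNDER UNCERTAINTY

Let $r>0$, and let $W=(W_1,\dots,W_m)$ be a Brownian motion with augmented filtration $(\mathcal F_t)$. The problem is to *maximize*

$$E\int_0^\infty e^{-rt}g(X(t),C(t))\,dt \tag{1}$$

*subject to*

$$dX=f(X,C)\,dt+\sum_{j=1}^m\sigma_j(X)\,dW_j,\qquad X(0)=X_0\in \mathbb R^n. \tag{2}$$

Controls are progressively measurable and take values in a compact metric space $B$. We call a function *smooth* if it is bounded together with its derivatives of every order in the state variable. We assume that $f$, $g$ and the $\sigma_j$ are smooth, and that $f$, $g$ and their state derivatives are uniformly continuous on $\mathbb R^n\times B$. A subscript $X$ denotes the state derivative, and prices are row vectors. The supremum of (1) is $V(X_0)$, and an *optimal solution* is a pair $(\bar X,\bar C)$ which attains it.

A *relaxed trajectory* is a solution of (2), from any initial state and on any filtered space carrying a Brownian motion, in which $C$ is replaced by a progressive process $\mu$ of probability measures on $B$. Here $f(x,\mu)=\int f(x,c)\,\mu(dc)$, and likewise for $g$, $f_X$ and $g_X$. We use three standard facts [10, 12]:

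- Relaxation does not increase $V$.
- The laws of relaxed trajectories starting in a compact set form a weakly compact set.
- The conditional law of the future of a relaxed trajectory is again the law of a relaxed trajectory.

The sensitivity of a relaxed trajectory to its initial state is the matrix $\Phi$ defined by

$$d\Phi=f_X(X,\mu)\Phi\,dt+\sum_j\sigma_{j,X}(X)\Phi\,dW_j,\qquad \Phi(0)=I. \tag{3}$$

A vector field $\xi$ acts on functions by $\xi\varphi=\nabla\varphi\cdot\xi$, and $[\xi,\zeta]=\zeta_X\xi-\xi_X\zeta$ is the commutator. The *corrected speeds*, or Stratonovich drifts, and their support function are

$$b(x,c)=f(x,c)-\tfrac12\sum_j\sigma_{j,X}(x)\sigma_j(x),\qquad h(x,p)=\max_{c\in B}\,p\cdot b(x,c). \tag{4}$$

For a smooth field $\xi$ we put

$$D_c\xi=[b(\cdot,c),\xi]-\tfrac12\sum_j[\sigma_j,[\sigma_j,\xi]].$$

DEFINITIONS: We first list directions which the shocks reach. The initial list consists of the fields $\sigma_j$ and $[\sigma_i,\sigma_j]$. Write $\xi\equiv\zeta$ if $\xi-\zeta$ is a linear combination of listed fields whose coefficients are bounded functions of $(x,c)$. A smooth field $\zeta$ may be added to the list if there are a smooth field $\xi$ and a function $\gamma(x,c)$, with $\inf\gamma>0$, such that

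$$\xi\equiv0,\qquad [\sigma_j,\xi]\equiv0\ \text{ for all } j,\qquad D_c\xi\equiv\gamma\zeta. \tag{5}$$

This rule describes a shock which is passed from one stock to another through the drift. Fix any list $\xi_1,\dots,\xi_l$ obtained by finitely many additions, possibly none. We call its members *exposed*, and set

$$\psi(x,p)=|h(x,p)|+\sum_{i=1}^l|p\cdot\xi_i(x)|,\qquad \Psi(x)=\min_{|p|=1}\psi(x,p). \tag{6}$$

A state $x$ is *critical* if $\Psi(x)=0$. This means that some hyperplane through the origin contains all the exposed directions and supports the set of corrected speeds.

Let $S$ be a nonempty closed set, possibly $\mathbb R^n$, and let

$$A_\delta=\{x:\ \operatorname{dist}(x,S)\le\delta,\ \Psi(x)\le\delta\}.$$

The *critical growth rate* of $S$ is

$$\lambda(S)=\inf_{\delta>0}\ \limsup_{T\to\infty}\frac1T\log N(T,\delta), \tag{7}$$

where, with the supremum taken over relaxed trajectories,

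$$N(T,\delta)=\sup E\Big[\mathbf 1_{\{X([0,T])\subset A_\delta\}}\max\big\{|p\,\Phi(T)|:\ |p|\le1,\ \psi(X(T),p)\le\delta\big\}\Big].$$

The number $\lambda(S)\in[-\infty,\infty)$ depends neither on $g$ nor on $r$.

We now enlarge the problem. The planner chooses progressively a mixture $\mu(t)$, a clock speed $v(t)\in[1/2,2]$ and a bounded displacement $w(t)\in\mathbb R^n$. Given a discount rate $R(x)$ which depends on the state, the new state and the discount factor satisfy

$$dY=\big(vf(Y,\mu)+w\big)dt+\sqrt v\sum_j\sigma_j(Y)\,dW_j,\qquad \rho(t)=\exp\Big(-\int_0^t vR(Y)\,ds\Big). \tag{8}$$

LEMMA: *Suppose that $g\ge0$ and $r>\lambda(S)$. There are a constant $L$, a smooth function $R\ge r$ equal to $r$ on $S$, and a bounded $L$-Lipschitz function $U\le V$ such that*

$$\rho(t)U(Y(t))+\int_0^t\rho\,\big(vg(Y,\mu)-L|w|\big)\,ds \tag{9}$$

*is a supermartingale for every initial state and every choice of $(\mu,v,w)$.*

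PROOF: Deferred to the Appendix.

THEOREM: *Let $(\bar X,\bar C)$ be an optimal solution which remains almost surely in the closed set $S$, and suppose that $r>\lambda(S)$. Then there are a constant $L$, a continuous adapted process $P$, and progressive processes $Q_1,\dots,Q_m$ with $E\int_0^T|Q_j|^2dt<\infty$ for all $T$, which have the following properties.*

(i) *They solve the adjoint equation in normal form,*

$$dP=-\Big(e^{-rt}g_X(\bar X,\bar C)+Pf_X(\bar X,\bar C)+\sum_jQ_j\sigma_{j,X}(\bar X)\Big)dt+\sum_jQ_j\,dW_j. \tag{10}$$

(ii) *Almost surely, for almost every $t$, the control $\bar C(t)$ maximizes over $B$ the function*

$$c\mapsto e^{-rt}g(\bar X(t),c)+P(t)\cdot f(\bar X(t),c).$$

(iii) *Almost surely, for almost every $t$,*

$$e^{-rt}g(\bar X,\bar C)+P\cdot f(\bar X,\bar C)+\tfrac12\sum_jQ_j\cdot\sigma_j(\bar X)=rJ(t), \tag{11}$$

*where $J(t)=E\big[\int_t^\infty e^{-rs}g(\bar X,\bar C)\,ds\mid\mathcal F_t\big]$.*

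(iv) *Almost surely, $|P(t)|\le Le^{-rt}$ for all $t$. In particular, $P(t)\to0$.*

*If $r>\lambda(S)$ and no trajectory starting in $S$ can leave it, then $V$ is Lipschitz on $S$, whether or not an optimal solution exists.*

PROOF: Deferred to the Appendix.

REMARKS: Equation (11) is the stochastic form of Michel's identity. It shows that the Hamiltonian on its left side tends to zero, outside a null set of dates. The covariance term carries the weight $1/2$ because a faster clock multiplies the drift by $v$ and the noise by $\sqrt v$. The identity is also Weitzman's equality between national product and the return on wealth [23]. Aronsson and Löfgren [3] derived a version under uncertainty from the Bellman equation; here no differentiability of $V$ is required.

The rate $\lambda(S)$ never exceeds the exponential growth rate of $\sup E\|\Phi(T)\|$. The theorem therefore covers the case of a dominating discount, with a condition on first moments only. More importantly, instability away from the critical states does not enter (7).

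The hypothesis cannot be weakened to $r\ge\lambda(S)$.

EXAMPLE: In the plane, let $x^\perp$ be $x$ turned through a right angle. Take

$$dX=C\,dt+X^\perp dW,\qquad |C|\le1,\qquad |X_0|=2,\qquad g(x)=-|x|^2.$$

Modify the data for $|x|>3$ to make them smooth, keeping $g$ a nonincreasing function of $|x|$. The Itô drifts fill the unit disc, so they satisfy Michel's hypothesis on speeds.

While $0<|X|<3$, Itô's formula gives $d|X|/dt\ge|X|/2-1$. Hence $|X|\ge2$ under every control. The control $\bar C=-\bar X/2$ keeps the state on the circle $S$ of radius 2, and is therefore optimal.

The corrected speeds are $c+x/2$. With the initial list, every point of $S$ is critical, as one sees by taking $p=-x/2$. Near $S$, the matrix $\Phi(t)$ is $e^{t/2}$ times a rotation. Thus $\lambda(S)=1/2$, and the theorem applies if $r>1/2$.

Now let $(P,Q)$ satisfy (i) and (ii), and put $y(t)=E[P(t)\cdot\bar X(t)]$. Comparing $\bar C$ with $c=0$ in (ii) gives $y\le0$. But (10) gives $\dot y=8e^{-rt}-y/2$, that is,

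$$\frac d{dt}\big(e^{t/2}y\big)=8e^{(1/2-r)t}.$$

For $r\le1/2$ this forces $y$ to become positive. No normal multiplier exists at these discount rates, even if (iii) and (iv) are given up.

## 3. APPLICATION TO ARBITRARY DISCOUNT RATES

In many models it is unnecessary to compute $\lambda(S)$. It is enough to see that critical states are absent, or that the economy cannot stay among them.

COROLLARY: *Each of the following conditions implies $\lambda(S)=-\infty$. Under any one of them, every optimal solution which remains in $S$ satisfies* (i)–(iv), *whatever the payoff $g$ of Section 2 and the rate $r>0$.*

(a) *$\inf_S\Psi>0$. This holds, in particular, if a fixed neighborhood of the origin is contained, for every $x\in S$, in*

$$\operatorname{co}b(x,B)+\sum_{i=1}^l[-1,1]\,\xi_i(x). \tag{12}$$

(b) *For some $T>0$, the probability that $X([0,T])\subset A_\delta$ tends to zero with $\delta$, uniformly over relaxed trajectories.*

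(c) *The set $S$ is compact and, for some $T>0$, no relaxed trajectory stays in $A_0$ throughout $[0,T]$ with positive probability.*

PROOF: Deferred to the Appendix.

REMARK: Without noise, condition (12) contains Michel's hypothesis on speeds, imposed on all of $S$. With uniformly nondegenerate noise, (a) holds for every drift. Between these extremes, the control has to supply only the directions which the shocks do not reach. The set of speeds may thus have an empty interior, a case which Michel's corollary excludes. The neighborhood in (a) may be arbitrarily small compared with the noise and with the instability of the dynamics.

Taking $S=\mathbb R^n$ gives a regularity result for the Bellman equation

$$rV=\tfrac12\sum_j\sigma_j(\sigma_jV)+\max_{c\in B}\big\{g(x,c)+\nabla V\cdot b(x,c)\big\}.$$

If $h(x,p)\ge a|p|$ for some $a>0$, then $V$ is Lipschitz for every $r>0$ and all smooth fields $\sigma_j$. For this class of equations, written as sums of squares, coercivity can replace superlinear growth.

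## 4. THREE APPLICATIONS

EXAMPLE 1: *Growth with a nonconcave technology and random productivity.* Capital evolves according to

$$\dot k=c\,a(\theta)F(k)-\beta k,\qquad d\theta=dW,$$

where $c\in[0,1]$ is the saving rate and $\beta>0$. The payoff is a utility of consumption $(1-c)a(\theta)F(k)$. The utility function and $F\ge0$ are infinitely differentiable on $[0,\infty)$, with $F(0)=0$. Neither has to be concave. Productivity $a$ is smooth, positive, periodic and constant on no interval. Suppose that $0<k(0)\le\bar k$, where $F(\bar k)\max a<\beta\bar k$.

Use the state $(\theta,x)$ with $x=\log k$, and write $\phi(x)=e^{-x}F(e^x)$. The set $S=\{x\le\log\bar k\}$ is invariant, and the data are smooth once they are cut off beyond a neighborhood of it. The direction of $\theta$ is exposed. For small $\delta$, membership of $A_\delta$ implies

$$\big|\phi(x)-\beta/a(\theta)\big|\le K\delta$$

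for a constant $K$. The critical states are those at which saving all output just maintains the stock. They may well be visited.

The function $t\mapsto\phi(x(t))$ is Lipschitz, with a constant $K'$ independent of the control. To stay in $A_\delta$ during $[0,1]$, the path of $\beta/a(\theta)$ must therefore lie within $K\delta$ of the closed set of $K'$-Lipschitz functions. This path almost surely has positive quadratic variation, so the probability of that event decreases to zero with $\delta$. The probability is periodic and upper semicontinuous in $\theta(0)$, and by Dini's theorem the convergence is uniform.

Thus (b) holds. The price of $x$ is $k$ times the price of capital. For every optimal solution and every $r>0$, the shadow value of the capital stock is therefore almost surely $O(e^{-rt})$.

EXAMPLE 2: *One shock and a chain of stocks.* Let $e_1,\dots,e_n$ be the coordinate fields, and take $m=1$ and $\sigma_1=s(x)e_1$. Wherever $s\ne0$, suppose that for $i<n$ the component $f_{i+1}$ depends only on $(x_i,\dots,x_n,c)$, and that $\partial f_{i+1}/\partial x_i\ge\gamma_0>0$. Each stock feeds the next, as in a sequence of stages of production.

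The fields $s^ie_i$ can be listed in turn. Suppose that the first $i$ of them are listed, and take $\xi=-s^{i+1}e_i$. The fields $\xi$, $[\sigma_1,\xi]$ and $[\sigma_1,[\sigma_1,\xi]]$ are bounded combinations of $se_1$ and $s^ie_i$, and

$$D_c\xi\equiv\frac{\partial f_{i+1}}{\partial x_i}\,s^{i+1}e_{i+1}.$$

Rule (5) then adds $s^{i+1}e_{i+1}$. Consequently, critical states occur only where $s=0$.

Suppose that $S$ is compact, and that $\nabla s\cdot f(x,c)>0$ for all $c$ at the points of $S$ where $s=0$. By Itô's formula no relaxed trajectory stays among these points, and (c) applies. For instance, one may take on the invariant cube $S=[-1,1]^n$

$$s=1-x_1^2,\qquad f_1=c-x_1,\qquad f_{i+1}=x_i-x_{i+1},\qquad |c|\le\tfrac12,$$

cutting off first $s$ and then $f$ outside it. One shock gives the transversality condition for any number of stocks.

EXAMPLE 3: *Two shocks which do not commute.* In $\mathbb R^3$, let $\sigma_1=(1,0,0)$ and $\sigma_2=(0,\cos x_1,\sin x_1)$. The covariance matrix is singular everywhere. But $\sigma_1$, $\sigma_2$ and $[\sigma_1,\sigma_2]$ form an orthonormal frame, so $\Psi\ge1$. The conclusions of the theorem hold for all $f$ and $g$ of Section 2 and all $r>0$. The control may act in the direction missing from the noise, or not at all.

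## 5. CONCLUSION

For the problems considered here, a failure of the transversality condition can come only from trajectories which remain near critical states and amplify perturbations at a rate at least equal to $r$. Critical states are found by an algebraic test on the dynamics. When $S$ is invariant, the test requires no knowledge of the optimal solution.

Three limitations remain. The data must be smooth and bounded, which Michel's deterministic theorem does not require. The control does not affect the volatility. Finally, we have not shown that longer brackets of the shocks may always be treated as exposed, so the general Hörmander case is left open. The threshold $\lambda(S)$ is exact in the example of Section 2, but we do not claim that it is exact in every model.

## APPENDIX

PROOF OF THE LEMMA: Constants denoted by $K$ do not depend on the parameter $\varepsilon\in(0,1]$ introduced in Step 2.

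*Step 1: The rate $R$.* Choose $\delta>0$ and $T_0\ge1$ such that

$$e^{-rT}N(T,\delta)\le\tfrac14\qquad\text{for }T\ge T_0. \tag{13}$$

Put $T_1=T_0+1$. Uniformly over relaxed trajectories, $\sup_{t\le T_1}\|\Phi(t)\|$ has a bounded second moment. By Kolmogorov's criterion, the trajectories are also equicontinuous in probability on $[0,T_1]$. Hence, for a nonnegative Lipschitz function $\varphi$ and $a>0$,

$$\lim_{\iota\to0}\ \sup\ \Pr\Big\{\max_{t\le T}\varphi(X(t))\ge a,\ \int_0^T\varphi(X)\,dt\le\iota\Big\}=0, \tag{14}$$

where the supremum is over relaxed trajectories and $T\in[T_0,T_1]$.

Take a smooth $\chi\ge0$ which vanishes on $S$ and equals 1 at distance at least $\delta$ from $S$. By (14) and the Cauchy–Schwarz inequality, there is a $\kappa>0$ such that, for the same trajectories and dates,

$$E\Big[e^{-\kappa\int_0^T\chi(X)dt}\,\|\Phi(T)\|\,;\ \max_{t\le T}\operatorname{dist}(X(t),S)>\delta\Big]\le\tfrac14. \tag{15}$$

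Set $R=r+\kappa\chi$.

*Step 2: Regularization.* Add the fields $\sigma_{m+i}=\sqrt\varepsilon\,e_i$ for $i\le n$. The index $\alpha$ will run up to $m+n$, and $j$ up to $m$. Fix a probability measure $\nu$ with full support on $B$, and define

$$H(x,p)=\max_c\,(g+p\cdot b),\qquad H_\eta(x,p)=\eta\log\int e^{(g+p\cdot b)/\eta}\,\nu(dc).$$

The uniformly elliptic semilinear equation

$$RU_\varepsilon=\tfrac12\sum_\alpha\sigma_\alpha\sigma_\alpha U_\varepsilon+H_\eta(x,\nabla U_\varepsilon) \tag{16}$$

has a smooth solution with $0\le U_\varepsilon\le\sup g/r$. It is obtained by solving on large balls with zero boundary values, and then using the maximum principle and the interior $W^{2,p}$ and Schauder estimates [13].

Both $H_\eta(x,0)$ and $\partial_pH_\eta$ are bounded independently of $\eta$. The $W^{2,p}$ estimates therefore bound $\nabla U_\varepsilon$ by a constant which depends on $\varepsilon$ but not on $\eta$. As $\eta\to0$, $H_\eta$ tends to $H$ uniformly for $x\in\mathbb R^n$ and bounded $p$. We may thus choose $\eta=\eta(\varepsilon)$ so that $H-H_\eta\le\varepsilon$ at every point $(x,\nabla U_\varepsilon(x))$.

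Let $\mu_x$ be the probability measure proportional to $e^{(g+\nabla U_\varepsilon\cdot b)/\eta}\nu$. Relative entropy is nonnegative, so at $(x,\nabla U_\varepsilon(x))$ we have

$$H_\eta\le g(x,\mu_x)+\nabla U_\varepsilon\cdot b(x,\mu_x)\le H\le H_\eta+\varepsilon.$$

Define $\mathcal L=\frac12\sum_\alpha\sigma_\alpha\sigma_\alpha+b(x,\mu_x)\cdot\nabla$. Then

$$0\le\mathcal LU_\varepsilon+g(x,\mu_x)-RU_\varepsilon\le\varepsilon, \tag{17}$$

and, for every $c\in B$,

$$\tfrac12\sum_\alpha\sigma_\alpha\sigma_\alpha U_\varepsilon+\nabla U_\varepsilon\cdot b(x,c)+g(x,c)-RU_\varepsilon\le\varepsilon. \tag{18}$$

Let $X^\varepsilon$ be the diffusion with generator $\mathcal L$, and put $\mu(t)=\mu_{X^\varepsilon(t)}$. It solves (2) with this mixture and an additional independent noise $\sqrt\varepsilon\,dW'$. Let $\Phi^\varepsilon$ solve (3) along $X^\varepsilon$. Let $(X,\Phi)$ be the relaxed trajectory, and its sensitivity, with the same initial state and the same process $\mu(t)$, but without the additional noise. The Burkholder and Gronwall inequalities give, for each $T$,

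$$E\sup_{t\le T}\big(|X^\varepsilon-X|^2+\|\Phi^\varepsilon-\Phi\|^2\big)\le K_T\,\varepsilon. \tag{19}$$

We claim that $\Lambda=\sup|\nabla U_\varepsilon|$ stays bounded as $\varepsilon\to0$. In Steps 3 to 5 we suppose, on the contrary, that $\Lambda\to\infty$ along a sequence $\varepsilon\to0$. Put $u=U_\varepsilon/\Lambda$, so that $|\nabla u|\le1$ and $u\to0$ uniformly. Start $X^\varepsilon$ at a point $x_\varepsilon$ where $|\nabla u|\ge7/8$.

*Step 3: Two identities.* Write

$$\langle\varphi\rangle=E\int_0^\infty e^{-t}\varphi(X^\varepsilon(t))\,dt,\qquad \|\varphi\|_*^2=\langle|\varphi|^2\rangle,\qquad \Sigma\varphi=(\sigma_\alpha\varphi)_\alpha.$$

Dynkin's formula reads $\langle\mathcal L\varphi\rangle=\langle\varphi\rangle-\varphi(x_\varepsilon)$. Applied to a product of smooth functions, it gives

$$\langle\Sigma\varphi\cdot\Sigma\varphi'\rangle+(\varphi\varphi')(x_\varepsilon)=\langle\varphi\varphi'\rangle-\langle\varphi\,\mathcal L\varphi'\rangle-\langle\varphi'\mathcal L\varphi\rangle. \tag{20}$$

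Call a sequence of functions *negligible* if its norm $\|\cdot\|_*$ tends to zero. Taking $\varphi'=\varphi$ in (20) yields the following principle.

(∗) *If $\varphi$ is negligible and $\|\mathcal L\varphi\|_*$ is bounded, then $\Sigma\varphi$ is negligible and $\varphi(x_\varepsilon)\to0$.*

Next apply a fixed smooth field $\xi$ to (16). The last term of that equation gives $\int\xi\big(g(\cdot,c)+b(\cdot,c)U_\varepsilon\big)\mu_x(dc)$. Using the operator identity

$$\sigma\sigma\xi-\xi\sigma\sigma=2\sigma[\sigma,\xi]-[\sigma,[\sigma,\xi]],$$

we obtain

$$\mathcal L(\xi u)=R\,\xi u+\sum_j\sigma_j\big([\sigma_j,\xi]u\big)+\int(D_c\xi)u\ \mu_x(dc)+\omega, \tag{21}$$

where

$$\omega=u\,\xi R-\Lambda^{-1}g_X(x,\mu_x)\cdot\xi+\sum_{\alpha>m}\Big(\sigma_\alpha[\sigma_\alpha,\xi]-\tfrac12[\sigma_\alpha,[\sigma_\alpha,\xi]]\Big)u.$$

Put $G^2=\sum_{i}|\Sigma(\partial_iu)|^2$. Then $|\omega|\le K(\Lambda^{-1}+\sqrt\varepsilon)(1+G)$, and for each fixed smooth $\xi$,

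$$|\xi u|\le K,\qquad |\Sigma(\xi u)|+|\mathcal L(\xi u)|\le K(1+G). \tag{22}$$

Take $\varphi=\varphi'=\partial_iu$ in (20) and sum over $i$. This gives $\|G\|_*^2\le K(1+\|G\|_*)$, so $\|G\|_*$ is bounded. It follows that $\omega$ is negligible, and that (∗) applies to $\xi u$ whenever $\xi u$ is negligible.

*Step 4: The function $\psi(x,\nabla u)$ is negligible.* By (17), principle (∗) applies to $u$. Thus each $\sigma_ju$ is negligible. A second application shows that each $\sigma_i\sigma_ju$ with $i,j\le m$ is negligible, and hence so is each $[\sigma_i,\sigma_j]u$.

Equation (16) is Michel's identity for the regularized problem. Dividing it by $\Lambda$ gives

$$h(x,\nabla u)=-\tfrac12\sum_j\sigma_j\sigma_ju-\tfrac\varepsilon2\Delta u+O(\Lambda^{-1}).$$

Since $|\varepsilon\Delta u|\le\sqrt{n\varepsilon}\,G$, the function $h(x,\nabla u)$ is negligible.

It remains to treat the fields added by rule (5). Suppose that the derivatives of $u$ along the fields already listed are negligible, and let $\xi,\zeta$ satisfy (5). Then $\xi u$ and $[\sigma_j,\xi]u$ are negligible. By (∗), so are $\Sigma(\xi u)$ and $\sigma_j([\sigma_j,\xi]u)$, and $(\xi u)(x_\varepsilon)\to0$.

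Multiply (21) by $\zeta u$ and use $D_c\xi\equiv\gamma\zeta$. We find

$$(\inf\gamma)\,\|\zeta u\|_*^2\le\langle\zeta u\ \mathcal L(\xi u)\rangle+o(1).$$

Now use (20) with $\varphi=\xi u$ and $\varphi'=\zeta u$. By (22), all its terms other than $\langle\zeta u\ \mathcal L(\xi u)\rangle$ tend to zero. This term therefore tends to zero as well, and $\zeta u$ is negligible.

By induction, $\psi(x,\nabla u)$ is negligible. Put $\pi(t)=\nabla u(X^\varepsilon(t))$. Since $\psi$ is Lipschitz in $x$, uniformly for $|p|\le1$, estimate (19) gives

$$E\int_0^{T_1}\psi(X(t),\pi(t))\,dt\longrightarrow0. \tag{23}$$

We can consequently choose $T=T_\varepsilon\in[T_0,T_1]$ such that

$$E\,\psi(X(T),\pi(T))\longrightarrow0. \tag{24}$$

*Step 5: The contradiction.* Let $\rho^\varepsilon(t)=\exp(-\int_0^tR(X^\varepsilon)\,ds)$. Differentiating (16) in Itô form gives

$$\mathcal L(\nabla U_\varepsilon)=R\nabla U_\varepsilon+U_\varepsilon\nabla R-g_X(x,\mu_x)-\nabla U_\varepsilon\, f_X(x,\mu_x)-\sum_j(\sigma_j\nabla U_\varepsilon)\,\sigma_{j,X}.$$

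By Itô's formula, the process

$$\rho^\varepsilon(t)\pi(t)\Phi^\varepsilon(t)+\Lambda^{-1}\int_0^t\rho^\varepsilon\,(g_X-U_\varepsilon\nabla R)\,\Phi^\varepsilon\,ds$$

is then a martingale.

Fix $\ell>0$ such that $\ell\,E\sup_{t\le T_1}\|\Phi^\varepsilon\|\le1/4$ for all $\varepsilon$. Let $\tau$ be the first time at which $|\pi|\le\ell$. Stopping at $\tau\wedge T$ and using (19), we get

$$\tfrac78\le|\pi(0)|\le\tfrac14+E\Big[e^{-rT-\kappa\int_0^T\chi(X)dt}\,|\pi(T)\Phi(T)|\,;\ \tau>T\Big]+o(1). \tag{25}$$

We split the expectation into three parts.

First, by (15), the paths which go farther than $\delta$ from $S$ before $T$ contribute at most $1/4$.

Second, on $\{\tau>T\}$, homogeneity gives $\Psi(X(t))\le\psi(X(t),\pi(t))/\ell$ for $t\le T$. By (23) and (14), the probability that $\tau>T$ and $\max_{t\le T}\Psi(X(t))>\delta$ tends to zero. By (24), so does the probability that $\psi(X(T),\pi(T))>\delta$. Since $\Phi(T)$ is bounded in $L^2$, these two events contribute $o(1)$.

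Third, on the remaining paths we have $X([0,T])\subset A_\delta$ and $\psi(X(T),\pi(T))\le\delta$. By (13), they contribute at most $e^{-rT}N(T,\delta)\le1/4$.

Thus (25) gives $7/8\le3/4+o(1)$, which is impossible. This proves the claim.

*Step 6: Passage to the limit.* For small $\varepsilon$, the functions $U_\varepsilon$ are $L$-Lipschitz for a fixed $L$. A subsequence converges locally uniformly to a bounded $L$-Lipschitz function $U$.

Start $X^\varepsilon$ at an arbitrary point $x$. From (17), $g\ge0$ and $R\ge r$,

$$U_\varepsilon(x)\le E\int_0^\infty e^{-rt}g(X^\varepsilon,\mu)\,dt.$$

By (19) and the boundedness of $g$, the right side differs by $o(1)$ from the payoff of a relaxed trajectory. Hence $U\le V$.

Finally, fix $(\mu,v,w)$ and add an independent noise $\sqrt{\varepsilon v}\,dW'$ to (8). By (18) and Itô's formula, expression (9) is a supermartingale for this modified state, once $U$ is replaced by $U_\varepsilon$ and $2\varepsilon t$ is subtracted. The modified state converges to $Y$ in probability, uniformly on bounded intervals. Bounded convergence gives the lemma.

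PROOF OF THE THEOREM: Adding a constant to $g$ changes both sides of (11) by the same amount, and affects no other conclusion. We may therefore assume $g\ge0$ and apply the lemma.

Suppose first that no trajectory can leave $S$. Take $v=1$, $w=0$ and any ordinary control in (9), and let $t\to\infty$. This gives $U\ge V$ on $S$. Hence $V=U$ there, which proves the last assertion.

We turn to (i)–(iv), and use a bar for functions evaluated along the optimal solution. Since $\bar X$ stays in $S$, the process

$$e^{-rt}U(\bar X(t))+\int_0^te^{-rs}\bar g\,ds$$

is a bounded supermartingale. Its limit has expectation $V(X_0)\ge U(X_0)$. It is therefore a martingale, and

$$e^{-rt}U(\bar X(t))=J(t). \tag{26}$$

Fix $T>0$. It follows that $(\mu,v,w)=(\delta_{\bar C},1,0)$ maximizes the expectation of (9) at time $T$.

A *variation* is a triple $z=(\vartheta,\beta,w)$ of bounded progressive processes. Here $\vartheta(t)$ is a nonnegative measure on $B$, $\beta(t)$ is real, and $w(t)\in\mathbb R^n$. Variations form a convex cone. For small $s>0$, use in (8) the mixture $(1-s\vartheta(B))\delta_{\bar C}+s\vartheta$, the clock speed $1+s\beta$ and the displacement $sw$. Write

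$$\Delta f=\int\big(f(\bar X,c)-\bar f\big)\,\vartheta(dc),$$

and define $\Delta g$ in the same way. The resulting state is $\bar X+sy+O(s^2)$ in $L^2$, uniformly on $[0,T]$, where $y(0)=0$ and

$$dy=\big(\bar f_Xy+\Delta f+\beta\bar f+w\big)dt+\sum_j\big(\bar\sigma_{j,X}\,y+\tfrac12\beta\bar\sigma_j\big)dW_j. \tag{27}$$

Since $R$ attains its minimum on $S$, we have $\nabla R(\bar X)=0$. The discount factor is thus $e^{-rt}(1-sr\int_0^t\beta)+O(s^2)$ in $L^1$.

Expand the expectation of (9), using $U(Y(T))\ge U(\bar X(T))-L|Y(T)-\bar X(T)|$. By (26) and Fubini's theorem, the change in the discount factor contributes $-sr\,E\int_0^T\beta J\,dt$ at first order. Dividing by $s$ and letting $s\to0$ gives

$$F(z):=E\int_0^T\Big\{e^{-rt}\big(\bar g_X\cdot y+\Delta g+\beta\bar g-L|w|\big)-r\beta J\Big\}dt\ \le\ Le^{-rT}E|y_z(T)|. \tag{28}$$

The map $z\mapsto y_z(T)$ is additive, $F$ is superadditive, and both are positively homogeneous. By (28), the functional

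$$Z\longmapsto\inf_z\big\{Le^{-rT}E|Z+y_z(T)|-F(z)\big\}$$

is finite and sublinear on $L^1(\mathcal F_T;\mathbb R^n)$. It is at most $Le^{-rT}E|Z|$. By the Hahn–Banach theorem it dominates a linear functional, which we write as $-E[P_T\cdot Z]$ with $|P_T|\le Le^{-rT}$. Taking $Z=-y_z(T)$ gives

$$F(z)+E[P_T\cdot y_z(T)]\le0\qquad\text{for every }z. \tag{29}$$

A linear backward equation with bounded coefficients and a square integrable terminal value has a unique square integrable adapted solution [8]. Let $(P,Q)$ be the solution of (10) on $[0,T]$ with terminal value $P_T$. Itô's formula for $P\cdot y$ turns (29) into

$$E\int_0^T\Big\{e^{-rt}\Delta g+P\cdot\Delta f+\beta\Big(e^{-rt}\bar g+P\cdot\bar f+\tfrac12\sum_jQ_j\cdot\bar\sigma_j-rJ\Big)+P\cdot w-Le^{-rt}|w|\Big\}dt\le0.$$

The three components of $z$ can be varied separately. Take $\vartheta=\mathbf 1_\Gamma\delta_c$, with $\Gamma$ progressive and $c$ in a countable dense subset of $B$; this gives (ii). Varying $\beta$, which may have either sign, gives (iii). Varying $w$ gives (iv) almost everywhere, and then for all $t\le T$ by continuity.

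We now have multipliers $(P^T,Q^T)$ on $[0,T]$ for each integer $T$. By (iv) and Itô's formula for $|P^T|^2$, the processes $Q^T$ are bounded in $L^2$ on each fixed bounded interval. Along a diagonal subsequence, $P^T(0)$ converges and $Q^T$ converges weakly on every such interval.

Read forwards, (10) makes $P$ a continuous affine function of $(P(0),Q)$. On each bounded interval, conditions (ii)–(iv) therefore define a closed convex set of pairs $(P(0),Q)$. Such a set is weakly closed. The limit consequently satisfies (i)–(iv) on $[0,\infty)$, and the theorem follows.

PROOF OF THE COROLLARY: Under (a), the set $A_\delta$ is empty for small $\delta$, because $\Psi$ is Lipschitz. Then $N(T,\delta)=0$. The support function of (12) is $h(x,p)+\sum_i|p\cdot\xi_i(x)|$, which is at most $\psi(x,p)$. If (12) contains the ball of radius $a$ about the origin, then $\Psi(x)\ge a$.

Under (b), let $q(\delta)$ be the supremum of the probabilities in question. By successive conditioning, the probability of staying in $A_\delta$ throughout $[0,t]$ is at most $q(\delta)^{\lfloor t/T\rfloor}$. Also $E\|\Phi(t)\|^2\le Ke^{Kt}$ for every relaxed trajectory. The Cauchy–Schwarz inequality gives

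$$\lambda(S)\le\frac K2+\frac{\log q(\delta)}{2T},$$

and the right side tends to $-\infty$ as $\delta\to0$.

Under (c), only initial states within distance 1 of $S$ matter for $\delta\le1$, so the relevant laws form a weakly compact set. The sets of paths $\{X([0,T])\subset A_\delta\}$ are closed, and they decrease to $\{X([0,T])\subset A_0\}$. Their probabilities are upper semicontinuous functions of the law which decrease to zero. By Dini's theorem they do so uniformly, which is condition (b).
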